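# Quantum speedup for Gaussian sketching via noisy Newton steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be an $n\times d$ matrix with $n\gg d$. We ask how many quantum row queries are needed to draw the Johnson–Lindenstrauss sketch $\Pi A$, where $\Pi$ is a $k\times n$ Gaussian matrix, up to total variation distance $\delta$. The answer is $\tilde\Theta(\min\{n,\sqrt{nd}\,k^{1/4}\})$, with polylogarithmic dependence on $1/\delta$ and no condition number. The same holds for $k$ samples of the Gaussian with precision matrix $A^TA$. Sampling from a quantum spectral approximation costs $\tilde O(d\sqrt{nk}/\delta)$ queries, and we prove that computing any sufficiently accurate covariance costs $\tilde\Theta(\min\{n,d\sqrt n\,k^{1/4}\})$. Our algorithm runs Newton's method with a sparsified Hessian and a quantum gradient estimate whose error is Gaussian, and returns the midpoint of two iterates. As applications, we sample the Gaussian free field of a graph in sublinear time, and we identify the law of the approximate Newton's method near the central path.

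**Contents.** 1 Introduction · 2 Leverage scores and preconditioning · 3 Summation with Gaussian error · 4 Noisy Newton steps · 5 Sampling procedure · 6 Time complexity analysis · 7 Lower bounds · 8 Application · Appendices

## 1 Introduction

Throughout, $A\in\mathbb R^{n\times d}$ has rows $a_i^T$ with at most $S$ nonzero entries, $n\ge d$, and $H=A^TA$. A query returns one row and may be made in superposition. Arithmetic on reals is exact and has unit cost. The notation $\tilde O$ hides polylogarithmic factors in $n$, $k$ and the inverse error parameters.

Thomas [Tho22] combines the uniform sampling of Cohen et al. [Coh+14] with Grover search to find an $\varepsilon$-spectral approximation of $A$ in $\tilde O(\sqrt{nd}/\varepsilon)$ queries. This extends a result on graphs [AdW20] and is developed further by Apers and Gribling [AG23]. In [Tho22], Johnson–Lindenstrauss transforms are applied only to matrices that are already small. Also, the approximate Newton's method is stopped once its iterates start to oscillate around the minimizer. We ask whether the transform can be applied to the tall matrix itself, and the oscillation turns out to provide the algorithm.

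For a transform with $\pm1$ entries this is impossible. If $A\in\{0,1\}^{n\times1}$, then any entry of $\Pi A$ reveals the parity of $A$, which requires $\Omega(n)$ queries [Bea+01]. If $\Pi$ has independent standard Gaussian entries, the rows of $\Pi A$ are $k$ independent samples of $\mathcal N(0,H)$. The task is to reproduce this law; $\Pi$ itself is not part of the output.

**Theorem 1.1** (Sampling). *For all $k\ge1$ and $0<\delta\le1/3$, a quantum algorithm samples from $\mathcal N(0,H)^{\otimes k}$ within total variation distance $\delta$ using*
$$\tilde O\big(\min\{n,\sqrt{nd}\,k^{1/4}\}\big)$$
*queries. Any such algorithm needs $\Omega(\min\{n,\sqrt{nd}\,k^{1/4}\})$ queries. Both statements also hold for $\mathcal N(0,H^+)^{\otimes k}$.*

A classical algorithm needs $\Omega(n)$ queries, since one sample tells whether $A=0$. The best quantum bound we can obtain from earlier work is to sample from an $\varepsilon$-spectral approximation with $\varepsilon\approx\delta/\sqrt{kd}$. This costs $\tilde O(d\sqrt{nk}/\delta)$ queries, which gives no speedup for any simple graph. No better approximation of $H$ can match Theorem 1.1.

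**Theorem 1.2** (Approximating). *Let $d\ge2$ and $n\ge4$. Consider the task of computing, with probability $2/3$, a matrix $\hat H$ such that $\mathcal N(0,\hat H)^{\otimes k}$ is within total variation distance $10^{-4}$ of $\mathcal N(0,H)^{\otimes k}$. Its quantum query complexity is $\tilde\Theta(\min\{n,d\sqrt n\,k^{1/4}\})$.*

Several ingredients come from earlier work. Our gradient estimator follows Jordan [Jor05] and Cornelissen, Hamoudi and Jerbi [CHJ22], and is preconditioned as in [Tho22, AG23]. Its Gaussian initial state is the idea behind the Gaussian phase estimation of Chen, Gilyén and de Wolf [CGW24], who use it entry by entry to make the errors in a power method harmless. The midpoint identity of Section 4 is a form of the exactness of the Leimkuhler–Matthews scheme on Gaussians [LM13]. What we add is that the estimation error can supply all the randomness of the sample. It therefore never has to be small.

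Among related samplers, [Che+15] treats diagonally dominant precision matrices classically and reads the whole input, and [CCDR26] obtains high accuracy from classical stochastic gradients. The quantum algorithm of [LWJ26] covers Gaussian Markov random fields with a dependence on the condition number. Random spanning trees can be drawn at the cost of a sparsifier [AGJL25], and Corollary 6.2 is the analogue for the Gaussian free field.

The proofs of our results are collected in Section C.

## 2 Leverage scores and preconditioning

We only need a constant-factor spectral approximation, in factored form.

**Definition 2.1** (Preconditioner). *Let $r$ be the rank of $A$. A preconditioner is a matrix $W\in\mathbb R^{d\times r}$ whose columns are a basis of the row space of $A$, and such that $K:=W^THW$ satisfies $\frac34I\preccurlyeq K\preccurlyeq\frac54I$.*

Put $C=W(W^TW)^{-1}$ and $u_i=W^Ta_i$. Since $CW^T$ is the orthogonal projector onto the row space,
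$$K=\sum_iu_iu_i^T,\qquad H=CKC^T,\qquad H^+=WK^{-1}W^T.\tag{1}$$
It thus suffices to sample from $\mathcal N(0,K)$ and $\mathcal N(0,K^{-1})$. When $WW^T=(B^TB)^+$, the number $\|u_i\|^2$ is the generalized leverage score of row $i$ according to $B$. For any preconditioner, $\|u_i\|^2\le\frac54$ and $\sum_i\|u_i\|^2\le\frac54d$.

**Proposition 2.2.** *With probability $1-\delta$, using $\tilde O(\sqrt{nd})$ queries and time $\tilde O(S\sqrt{nd}+d^\omega)$, one can compute $W$ and $C$ such that $1.05^{-1}I\preccurlyeq K\preccurlyeq1.05\,I$. One also obtains a data structure that maps $a_i$, in time $\tilde O(S)$, to a number $\hat\tau_i$ with $\|u_i\|^2\le\hat\tau_i\le2\|u_i\|^2$. In particular, $\sum_i\hat\tau_i\le3d$.*

## 3 Summation with Gaussian error

Mean estimation usually bounds the size of the error. We need its joint law.

**Theorem 3.1.** *Suppose that a query at $i\in[n]$ returns $v_i\in\mathbb R^D$ and $w_i\ge0$, and let $R\ge1$. The procedure* GaussianSum *makes $R\sqrt n\cdot\operatorname{polylog}(n/\delta)$ queries, whatever $D$ is. If*
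$$\|v_i\|\le w_i\ \text{ for all } i,\qquad\sum_i\min\{1,w_i^2\}\le R^2,$$
*then its output is within total variation distance $\delta$ of $\mathcal N(\sum_iv_i,\,I_D)$.*

### 3.1 Phase of a sum

The first step writes a sum into a phase. Its cost depends only polylogarithmically on the error.

**Lemma 3.2.** *Let $\mathcal I\subseteq[n]$ have size at most a known $N\in[1,n]$. Suppose that one query decides whether $i\in\mathcal I$ and determines, for each basis state $|p\rangle$ of a register, a number $y_i(p)\in[-b,b]$. Then the map*
$$|p\rangle\mapsto\exp\Big(\mathrm i\sum_{i\in\mathcal I}y_i(p)\Big)|p\rangle$$
*can be implemented, up to a global phase and an error $\xi$ in norm, with $(b\sqrt{nN}+\sqrt n)\operatorname{polylog}((1+b)n/\xi)$ queries.*

### 3.2 Gaussian window

Let $M$ be a power of two, $h=\sqrt{2\pi/M}$ and $\Gamma=\{jh:-M/2\le j<M/2\}$. On a register indexed by $\Gamma$, define
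$$|\gamma\rangle\propto\sum_{p\in\Gamma,\ |p|<Mh/2}e^{-p^2}|p\rangle,\qquad\mathcal F|p\rangle=M^{-1/2}\sum_{x\in\Gamma}e^{-\mathrm ixp}|x\rangle .$$
Since $h^2=2\pi/M$, the map $\mathcal F$ is the usual inverse quantum Fourier transform.

**Lemma 3.3.** *(a) The outcome $p$ of measuring $|\gamma\rangle$ satisfies $\mathbb E\,e^{sp}\le e^{s^2/8}$ for all real $s$.*

*(b) Let $|\mu|\le Mh/4$. Apply the phase $e^{\mathrm i\mu p}$ to $|\gamma\rangle$, apply $\mathcal F$, measure, and add a uniform number from $[-h/2,h/2]$. The result is within total variation distance $O(M^{-1/2})$ of $\mathcal N(\mu,1)$.*

### 3.3 The procedure

Let $\Lambda=\lceil\frac12\log_2n\rceil$. We split the indices according to $w_i$:
$$\mathcal I_*=\{i:w_i>1\},\qquad\mathcal I_\ell=\{i:2^{-\ell-1}<w_i\le2^{-\ell}\}\ \ (0\le\ell<\Lambda),\qquad\mathcal I_\Lambda=\{i:w_i\le2^{-\Lambda}\}.$$
Let $\xi$ be a sufficiently small constant times $\delta/(\Lambda+1)$, let $\beta=\sqrt{\ln(n/\xi)}$, and let $M$ be the least power of two above $3n^2+D^2/\xi^2$. We write $[y]_b$ for the point of $[-b,b]$ nearest to $y$.

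**Algorithm 1** GaussianSum$(v,w,R,\delta)$

1. Find all of $\mathcal I_*$ by Grover search, and compute $\mu_*=\sum_{i\in\mathcal I_*}v_i$.
2. Prepare $|\gamma\rangle^{\otimes D}$.
3. For $\ell=0,\dots,\Lambda$, apply the phase $\exp\big(\mathrm i\sum_{i\in\mathcal I_\ell}[\langle v_i,p\rangle]_{\beta2^{-\ell}}\big)$ using Lemma 3.2.
4. Apply $\mathcal F^{\otimes D}$ and measure, obtaining $x$.
5. Return $\mu_*+x$ plus a uniform point of $[-h/2,h/2]^D$.

## 4 Noisy Newton steps

In the coordinates given by $W$, the sparsified Hessian is the identity. Consider the quadratic function $\frac12z^TJz$. An approximate Newton step with a Gaussian error in the gradient reads
$$z_{t+1}=z_t-(Jz_t+g_t),\qquad g_t\sim\mathcal N(0,I)\text{ independent}.\tag{2}$$
The limiting covariance of $z_t$ is $(2J-J^2)^{-1}$, which still depends on the quality of the sparsifier. This dependence cancels in the sum of two consecutive iterates.

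**Lemma 4.1** (Midpoint identity). *Let $\frac12I\preccurlyeq J\preccurlyeq\frac32I$, $E=I-J$ and $z_0=0$. Every $z_t$ in (2) is a centered Gaussian with covariance at most $\frac43I$. The vector $(z_T+z_{T+1})/\sqrt2$ is a centered Gaussian with covariance*
$$J^{-1}\Big(I-\tfrac12(I+E)E^{2T}\Big),$$
*which lies between $(1-4^{-T})J^{-1}$ and $J^{-1}$.*

Taking $J=K$ gives $\mathcal N(0,K^{-1})$. To get $\mathcal N(0,K)$ we multiply once more, after leaving room for the error of that multiplication. If $J=K-\frac14I$, $y\sim\mathcal N(0,J^{-1})$, and $g\sim\mathcal N(0,I)$ is independent of $y$, then
$$Jy+\tfrac12g\sim\mathcal N\big(0,J+\tfrac14I\big)=\mathcal N(0,K).\tag{3}$$

## 5 Sampling procedure

### 5.1 Noisy matrix products

We run $k$ copies of (2) as the columns of a single matrix. Call $X\in\mathbb R^{r\times k}$ *$\kappa$-spread* if $\|X^Tu_i\|\le\kappa\sqrt k\,\|u_i\|$ for all $i$. Let Multiply$(X)$ be GaussianSum in dimension $D=rk$ with
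$$v_i=u_iu_i^TX,\qquad w_i=\kappa\sqrt k\,\hat\tau_i,\qquad R^2=3\kappa d\sqrt k .$$

**Proposition 5.1.** *Let $\kappa\ge1$. The procedure* Multiply *makes $\tilde O(\sqrt{\kappa nd}\,k^{1/4})$ queries. If $X$ is $\kappa$-spread, its output is within total variation distance $\delta$ of $KX+G$, where $G$ has independent standard Gaussian entries.*

This explains the fourth root. The norm of $v_i$ grows only as $\sqrt k$, so these norms sum to $\tilde O(d\sqrt k)$. The query cost is the square root of $n$ times that sum.

### 5.2 Overall query complexity

Set $T=\lceil\log_2(4kd/\delta)\rceil$ and $\kappa=4\sqrt{\ln(8nk(T+2)/\delta)}$. Each call to Multiply is made with error $\delta/(4(T+2))$.

**Algorithm 2** Sample$(A,k,s)$, where $s\in\{0,\frac14\}$

1. Compute $W$, $C$ and $\hat\tau$ by Proposition 2.2, with failure probability $\delta/4$.
2. Set $Z_0=0\in\mathbb R^{r\times k}$.
3. For $t=0,\dots,T$, set $Z_{t+1}=(1+s)Z_t-\text{Multiply}(Z_t)$.
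4. Set $Y=(Z_T+Z_{T+1})/\sqrt2$.
5. If $s=0$, return $WY$. Otherwise return $C\big(\frac12\text{Multiply}(2Y)-\frac14Y\big)$.

**Theorem 5.2.** Sample *makes $\tilde O(\sqrt{nd}\,k^{1/4})$ queries. The joint law of its output columns is within total variation distance $\delta$ of $\mathcal N(0,H^+)^{\otimes k}$ if $s=0$, and of $\mathcal N(0,H)^{\otimes k}$ if $s=\frac14$.*

Since one may also read all of $A$, this gives the upper bound of Theorem 1.1.

The output inherits the guarantees of a Gaussian sketch. For example, $k=O(d/\varepsilon^2)$ samples give an $\varepsilon$-spectral approximation in $\tilde O(\sqrt n\,d^{3/4}/\sqrt\varepsilon)$ queries. This improves on $\sqrt{nd}/\varepsilon$ when $\varepsilon\ll d^{-1/2}$, a range that the lower bound of [AdW20] for simple graphs does not cover. Such an approximation is not a subset of the rows.

## 6 Time complexity analysis

The vector $p$ in Algorithm 1 is held in superposition. To exploit sparse rows, we assume that a quantum register can be read at an address in superposition in polylogarithmic time, as in [Amb07]. This is stronger than the quantum-readable classical memory used in [AdW20, AG23]. The query bounds do not rely on it, and neither does the time bound for $S=d$.

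**Theorem 6.1.** Sample *runs in time*
$$\tilde O\big(S\min\{S,k\}\sqrt{nd}\,k^{1/4}+d^{\omega-1}(d+k)\big).$$

For one sample this is $\tilde O(S\sqrt{nd}+d^\omega)$, the time that [Tho22] spends on a constant-factor spectral approximation. For graphs the term $d^\omega$ disappears.

**Corollary 6.2.** *Let $L$ be the Laplacian of a connected weighted graph with $d$ vertices and $n$ edges, given by adjacency lists. Its Gaussian free field $\mathcal N(0,L^+)$ can be sampled within total variation distance $\delta$ in expected time $\tilde O(\sqrt{nd})$.*

## 7 Lower bounds

Both lower bounds use an averaged form of Ambainis's adversary argument [Amb02].

**Lemma 7.1.** *Let $0\le\nu<m$ be integers. Draw independent uniform bits $\zeta_1,\dots,\zeta_N$. Let $x$ consist of $N$ independent blocks of $m$ bits, where block $j$ is uniform among the strings of weight $\nu+\zeta_j$. An algorithm that guesses an expected fraction at least $0.6$ of the $\zeta_j$ correctly makes at least $N\sqrt{(m-\nu)(\nu+1)}/200$ queries to $x$.*

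From $k$ samples one learns the $d$ diagonal entries of $H$ to relative precision about $1/\sqrt k$. Taking $N=d$ and $\nu\approx\sqrt k$ gives the lower bound of Theorem 1.1. A matrix $\hat H$ as in Theorem 1.2 must also be right on most off-diagonal entries. There we can take $N\approx d^2$, which accounts for the extra factor $\sqrt d$.

## 8 Application

We return to interior point methods, where the objective is not quadratic. Let
$$\Phi(x)=\frac{c^Tx}{\mu}-\sum_{i=1}^n\ln s_i(x),\qquad s_i(x)=b_i-\alpha_i^Tx,$$
where a query returns $(\alpha_i,b_i)$. Assume that $\Phi$ has a unique minimizer $x^*$, which is a point of the central path. With $a_i=\alpha_i/s_i(x^*)$ we have $H=\nabla^2\Phi(x^*)$.

Start from $y_0$ with $\|y_0-x^*\|_H\le1/100$. Every slack at $y_0$ is within $1\%$ of its value at $x^*$. Hence Proposition 2.2, applied to the Hessian at $y_0$, gives a preconditioner $W$ for $H$. Keeping $W$ fixed, iterate
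$$y_{t+1}=y_t-W\big(W^T\nabla\Phi(y_t)+\sigma g_t\big),\qquad\sigma=\varepsilon/\sqrt d,\quad g_t\sim\mathcal N(0,I).\tag{4}$$
The gradient error has local norm about $\varepsilon$. This is the method of [Tho22, Section 7] with Gaussian errors. That report concludes that the iterates remain in a ball of radius $O(\varepsilon)$. We can now say how they are distributed there.

**Theorem 8.1.** *Let $0<\varepsilon\le1/2$ and $T=\lceil2\log_2(d/\varepsilon)\rceil$. Implement (4) with* GaussianSum*, using $\tilde O(d\sqrt n/\varepsilon)$ queries per step. Then $(y_{2T}+y_{2T+1})/2$ is within total variation distance $\tilde O(\varepsilon)$ of*
$$\mathcal N\Big(x^*,\ \frac{\varepsilon^2}{2d}H^{-1}\Big).$$

The cost per step matches the gradient estimator of [Tho22, AG23]. The covariance involves the true Hessian at $x^*$, although the algorithm only ever holds a constant-factor approximation of it.

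## References

[AdW20] S. Apers and R. de Wolf. "Quantum speedup for graph sparsification, cut approximation and Laplacian solving". FOCS 2020.

[AG23] S. Apers and S. Gribling. *Quantum speedups for linear programming via interior point methods*. arXiv:2311.03215.

[AGJL25] S. Apers, M. Gao, Z. Ji and C. Liu. *Quantum speedup for sampling random spanning trees*. arXiv:2504.15603.

[AGN23] J. van Apeldoorn, S. Gribling and H. Nieuwboer. *Basic quantum subroutines: finding multiple marked elements and summing numbers*. arXiv:2302.10244.

[Amb02] A. Ambainis. "Quantum lower bounds by quantum arguments". J. Comput. Syst. Sci. 64 (2002).

[Amb07] A. Ambainis. "Quantum walk algorithm for element distinctness". SIAM J. Comput. 37 (2007).

[Bea+01] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. "Quantum lower bounds by polynomials". J. ACM 48 (2001).

[CCDR26] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. *High-accuracy log-concave sampling with stochastic queries*. arXiv:2602.14342.

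[CGW24] Y. Chen, A. Gilyén and R. de Wolf. *A quantum speed-up for approximating the top eigenvectors of a matrix*. arXiv:2405.14765.

[Che+15] D. Cheng, Y. Cheng, Y. Liu, R. Peng and S.-H. Teng. "Efficient sampling for Gaussian graphical models via spectral sparsification". COLT 2015.

[CHJ22] A. Cornelissen, Y. Hamoudi and S. Jerbi. "Near-optimal quantum algorithms for multivariate mean estimation". STOC 2022. arXiv:2111.09787.

[Coh+14] M. B. Cohen et al. *Uniform sampling for matrix approximation*. 2014.

[DG03] S. Dasgupta and A. Gupta. "An elementary proof of a theorem of Johnson and Lindenstrauss". Random Struct. Algorithms 22 (2003).

[GAW19] A. Gilyén, S. Arunachalam and N. Wiebe. "Optimizing quantum optimization algorithms via faster quantum gradient computation". SODA 2019.

[Jor05] S. P. Jordan. "Fast quantum algorithm for numerical gradient estimation". Phys. Rev. Lett. 95 (2005).

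[KS16] R. Kyng and S. Sachdeva. "Approximate Gaussian elimination for Laplacians: fast, sparse, and simple". FOCS 2016. arXiv:1605.02353.

[KW08] A. Kitaev and W. A. Webb. *Wavefunction preparation and resampling using a quantum computer*. arXiv:0801.0342.

[LM13] B. Leimkuhler and C. Matthews. "Rational construction of stochastic numerical methods for molecular sampling". Appl. Math. Res. Express (2013).

[LWJ26] C. Liu, Q. Wang and Z. Ji. *Quantum speedups for log-concave sampling from local structure*. arXiv:2609.20253.

[Tho22] H. Thomas. *Quantum speedup for matrix approximation via uniform sampling*. Internship report, Sorbonne Université and IRIF, 2022.

# Appendices

## A Quantum subroutines

**Theorem A.1** ([AG23, Theorem 3.1]; see also [Tho22]). *With high probability, using $\tilde O(\sqrt{nd}/\varepsilon)$ queries and time $\tilde O(S\sqrt{nd}/\varepsilon+d^\omega)$, one can find $B$ with $\tilde O(d/\varepsilon^2)$ rows such that $(1-\varepsilon)B^TB\preccurlyeq H\preccurlyeq(1+\varepsilon)B^TB$.*

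**Lemma A.2** (Repeated Grover search; see [AGN23]). *If at most $N\ge1$ of $n$ items are marked, all of them can be found with probability $1-\xi$ using $\sqrt{nN}\operatorname{polylog}(n/\xi)$ queries and other operations.*

**Lemma A.3** (Linear amplitude amplification; see [CHJ22, Proposition 2.10]). *Let $V$ be a unitary, $P$ a projector and $\lambda\ge1$. A circuit $V'$ with $O(\lambda\log(1/\xi))$ uses of $V$, $V^\dagger$ and $I-2P$ satisfies $\big|\|PV'|0\rangle\|-\lambda\|PV|0\rangle\|\big|\le\xi$ whenever $\lambda\|PV|0\rangle\|\le1/2$.*

**Lemma A.4** ([GAW19]; see [CHJ22, Lemma 2.11]). *Suppose that $V$, controlled on $|p\rangle$, prepares a state whose flag qubit is $1$ with probability $q(p)$. For $\tau\ge0$, one can map $|p\rangle|0\rangle$ to $|p\rangle|\varphi_p\rangle$ with $\||\varphi_p\rangle-e^{\mathrm i\tau q(p)}|0\rangle\|\le\xi$ for every $p$, using $V$ and $V^\dagger$ a total of $O(\tau+\log(1/\xi))$ times.*

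The last two circuits use $V$ as a black box, with reflections and rotations between the calls.

## B Some properties of Gaussian distributions

**Proposition B.1.** *Let $\Sigma,\Sigma'\succcurlyeq0$, and let $\Delta$ be the total variation distance between $\mathcal N(0,\Sigma)^{\otimes k}$ and $\mathcal N(0,\Sigma')^{\otimes k}$. If the ranges of $\Sigma$ and $\Sigma'$ differ, then $\Delta=1$. Otherwise let $\lambda_j$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ on the common range, and let $\theta_j=(\lambda_j-1)/(\lambda_j+1)$. Then*
$$1-\exp\Big(-\frac k4\sum_j\theta_j^2\Big)\ \le\ \Delta\ \le\ \Big(k\sum_j\theta_j^2\Big)^{1/2}.$$

*Proof.* If the ranges differ, the laws are mutually singular. Otherwise diagonalize both covariances. The Hellinger affinity of $\mathcal N(0,1)$ and $\mathcal N(0,\lambda_j)$ is $(1-\theta_j^2)^{1/4}$, so that of the two products is $F=\prod_j(1-\theta_j^2)^{k/4}$. Now use $1-F\le\Delta\le\sqrt{1-F^2}$, together with $F\le\exp(-\frac k4\sum_j\theta_j^2)$ and $F^2\ge1-k\sum_j\theta_j^2$. □

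We also use the standard bound $\|\mu-\mu'\|_{\Sigma^{-1}}$ on the distance between $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu',\Sigma)$. Errors in successive steps are combined as follows.

**Proposition B.2.** *Consider two $T$-step random processes with the same start. Suppose that, after any history in a set $\mathcal G$, the laws of their next steps are within total variation distance $\xi$. If the first process stays in $\mathcal G$ with probability $1-\xi'$, then the laws of the two trajectories are within $T\xi+\xi'$.*

*Proof.* Couple each step optimally for as long as the histories agree. A first disagreement either follows a history in $\mathcal G$, which has probability at most $T\xi$ in total, or requires the first process to leave $\mathcal G$. □

## C Proofs

**Proof of Proposition 2.2.** Run Theorem A.1 with $\varepsilon=1/100$, independently $O(\log(1/\delta))$ times. With probability $1-\delta/2$ most outputs are correct, and any two correct outputs are within a spectral factor $1.021$ of each other. Keep an output $B$ that is within a factor $1.03$ of more than half of the outputs. It is that close to a correct one, so $B^TB$ is within a factor $1.05$ of $H$.

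Let $V$ be a basis of the row space of $B$. Factor $V^TB^TBV=FF^T$ and put $W=VF^{-T}$. Then $W^TB^TBW=I$, which gives the bound on $K$. These operations, and the computation of $C$, take time $\tilde O(d^\omega)$.

Finally, draw a Johnson–Lindenstrauss matrix $\Pi_0$ with $O(\log(n/\delta))$ rows and store $\Pi_0W^T$. With probability $1-\delta/2$ it preserves every $\|u_i\|^2$ within a factor $1\pm\frac13$ [DG03]. Take $\hat\tau_i=\frac32\|\Pi_0W^Ta_i\|^2$. □

**Proof of Lemma 3.2.** Prepare the uniform superposition over $i\in[n]$. For $i\in\mathcal I$, rotate a flag qubit so that it is $1$ with probability $(y_i(p)+b)/(2b)$, and otherwise leave it at $0$. This takes $O(1)$ queries. The flag is $1$ with probability
$$q(p)=\frac1{2bn}\Big(b|\mathcal I|+\sum_{i\in\mathcal I}y_i(p)\Big)\le\frac Nn .$$
Let $\lambda=\max\{1,\frac12\sqrt{n/N}\}$ and $\tau=2bn/\lambda^2\le8bN$. If $\lambda>1$, then $\lambda\sqrt{q(p)}\le\frac12$, and we apply Lemma A.3 with error $\xi/(4(1+\tau))$. In either case the flag probability is now $\lambda^2q(p)$, up to $\xi/(2(1+\tau))$.

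Apply Lemma A.4 with this $\tau$ and error $\xi/2$. For every $p$ we obtain the phase $\exp(\mathrm ib|\mathcal I|+\mathrm i\sum_{i\in\mathcal I}y_i(p))$ with error at most $\xi$. The term $b|\mathcal I|$ does not depend on $p$. The circuit is block diagonal in $p$, so the same error bound holds on superpositions. Up to logarithms, the number of queries is $(\tau+1)\lambda=O(b\sqrt{nN}+\sqrt n)$. □

**Proof of Lemma 3.3.** (a) By Poisson summation, the periodic function $a\mapsto\sum_{p\in h\mathbb Z}e^{-2(p-a)^2}$ has positive Fourier coefficients, so it is largest at $a=0$. Hence
$$\sum_{p\in h\mathbb Z}e^{-2p^2+sp}=e^{s^2/8}\sum_{p\in h\mathbb Z}e^{-2(p-s/4)^2}\le e^{s^2/8}\sum_{p\in h\mathbb Z}e^{-2p^2}.$$
This is the claim for the untruncated law. By symmetry $\mathbb Ee^{sp}=\mathbb E\cosh(sp)$, and conditioning on $|p|<Mh/2$ can only decrease this quantity.

(b) The amplitude of $x\in\Gamma$ is proportional to
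$$f(x)=h\sum_{p\in\Gamma,\ |p|<Mh/2}e^{-p^2}e^{-\mathrm i(x-\mu)p}.$$
Note that $Mh=2\pi/h=\sqrt{2\pi M}$. Extending the sum to all of $h\mathbb Z$ changes it by $e^{-\Omega(M)}$. By Poisson summation the extended sum equals
$$\sqrt\pi\sum_{j\in\mathbb Z}e^{-(x-\mu+jMh)^2/4}.$$
Since $|x-\mu|\le\frac34Mh$, the terms with $j\ne0$ contribute $e^{-\Omega(M)}$. Thus $|f(x)|^2=\pi e^{-(x-\mu)^2/2}\pm e^{-\Omega(M)}$.

Let $\phi$ be the density of $\mathcal N(\mu,1)$. The output density is proportional to a step function that equals $\phi(x)\pm e^{-\Omega(M)}$ on the cell of width $h$ around each $x\in\Gamma$. The mass of $\phi$ outside these cells is $e^{-\Omega(M)}$. The step function is therefore within $h\int|\phi'|+e^{-\Omega(M)}=O(h)$ of $\phi$ in $L^1$. Normalizing it at most doubles this distance. □

**Proof of Theorem 3.1.** Under the hypotheses $|\mathcal I_*|\le R^2$, so by Lemma A.2 step 1 succeeds with probability $1-\xi$ within $\tilde O(R\sqrt n)$ queries. We stop it after that many queries in any case.

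We have $|\mathcal I_\ell|\le N_\ell:=\min\{n,4^{\ell+1}R^2\}$. For $\ell<\Lambda$ this holds because $w_i^2>4^{-\ell-1}$ on $\mathcal I_\ell$, and for $\ell=\Lambda$ because $N_\Lambda=n$. Use Lemma 3.2 with $N=N_\ell$, $b=\beta2^{-\ell}$ and error $\xi$. Since $b\sqrt{nN_\ell}\le2\beta R\sqrt n$, step 3 also takes $\tilde O(R\sqrt n)$ queries. No other step makes a query.

Let $\mu=\sum_{i\notin\mathcal I_*}v_i$. By Lemma 3.3(a) and Chernoff's bound, a measurement $p$ of $|\gamma\rangle^{\otimes D}$ satisfies
$$\mathbb P\big(|\langle v_i,p\rangle|>\beta\|v_i\|\big)\le2e^{-2\beta^2}=2\xi^2/n^2 .$$
For $i\in\mathcal I_\ell$ we have $\|v_i\|\le2^{-\ell}$. So, outside a set of $p$ of probability $2\xi^2$, nothing is clipped and the phases multiply to $e^{\mathrm i\langle\mu,p\rangle}$. Up to a global phase, the state after step 3 is therefore within $3\xi+(\Lambda+1)\xi$ in norm of the state obtained by applying $e^{\mathrm i\langle\mu,p\rangle}$ to $|\gamma\rangle^{\otimes D}$.

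The latter is a product state, and every coordinate of $\mu$ is at most $n\le Mh/4$ in absolute value. By Lemma 3.3(b), steps 4 and 5 turn it into a law within $O(DM^{-1/2})=O(\xi)$ of $\mathcal N(\mu_*+\mu,I_D)$. The total error is $O((\Lambda+1)\xi)\le\delta$. □

**Proof of Lemma 4.1.** We have $z_{t+1}=Ez_t-g_t$ and $\|E\|\le\frac12$. So $z_t$ has covariance
$$\sum_{j<t}E^{2j}=(I-E^2)^{-1}(I-E^{2t})\preccurlyeq\tfrac43I.$$
The vector $z_T+z_{T+1}=(I+E)z_T-g_T$ then has covariance
$$(I-E)^{-1}(I+E)(I-E^{2T})+I=J^{-1}\big(2I-(I+E)E^{2T}\big).$$
All these matrices commute, and $0\preccurlyeq\frac12(I+E)E^{2T}\preccurlyeq4^{-T}I$. □

**Proof of Proposition 5.1.** The row $a_i$ determines $v_i$ and $w_i$, and $\sum_iv_i=KX$ by (1). If $X$ is $\kappa$-spread, then
$$\|v_i\|_F=\|u_i\|\,\|X^Tu_i\|\le\kappa\sqrt k\,\|u_i\|^2\le w_i.$$
Moreover $\sum_i\min\{1,w_i^2\}\le\sum_iw_i\le3\kappa d\sqrt k=R^2$. Theorem 3.1 applies. □

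**Proof of Theorem 5.2.** There are at most $T+2$ calls to Multiply, so Propositions 2.2 and 5.1 give the query bound. Condition on the success of step 1, which costs $\delta/4$. Put $J=K-sI$, so that $\frac12I\preccurlyeq J\preccurlyeq\frac54I$.

Consider an ideal run, in which each call Multiply$(X)$ returns exactly $KX+G$ with a fresh $G$. In this run the columns of $Z_t$ are independent copies of (2). By Lemma 4.1, each column $x$ of each of $Z_0,\dots,Z_T,2Y$ is a centered Gaussian with covariance at most $8I$. Hence
$$\mathbb P\big(|x^Tu_i|>\kappa\|u_i\|\big)\le2e^{-\kappa^2/16}=\frac{\delta}{4nk(T+2)} .$$
By a union bound, all these matrices are $\kappa$-spread with probability $1-\delta/4$. By Propositions 5.1 and B.2, the actual run is within distance $\delta/2$ of the ideal run.

In the ideal run, Lemma 4.1 and Proposition B.1 show that $Y$ is within $\sqrt{kd}\,4^{-T}\le\delta/4$ of a matrix with independent $\mathcal N(0,J^{-1})$ columns. Replace $Y$ by such a matrix. If $s=0$, the columns of $WY$ have covariance $WK^{-1}W^T=H^+$. If $s=\frac14$, the output is $C(JY+\frac12G)$. By (3) and (1), its columns are independent Gaussians with covariance $CKC^T=H$. The errors add up to $\delta$. □

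**Proof of Theorem 6.1.** It suffices to bound one call to Multiply. The state $|\gamma\rangle$ can be prepared to error $\xi/D$ with polylogarithmically many gates [KW08], which adds $\xi$ to the error in Theorem 3.1. Steps 2, 4 and 5 of Algorithm 1 thus take time $\tilde O(dk)$.

View $p$ as an $r\times k$ matrix $P$. Then
$$\langle v_i,P\rangle=a_i^T(WX)(WP)^Ta_i .$$
Before step 3, compute $WP$ and $(WX)(WP)^T$ reversibly, and uncompute them after step 3. This takes time $\tilde O(d^{\omega-1}(d+k))$. In between, $\langle v_i,P\rangle$ can be evaluated with $O(Sk)$ reads from the two factors, or with $O(S^2)$ reads from their product. Computing $w_i$ takes time $\tilde O(S)$. Each query therefore comes with $\tilde O(S\min\{S,k\})$ other operations.

Finally, $\mu_*=W^T\big(\sum_{i\in\mathcal I_*}a_ia_i^T\big)WX$ and $|\mathcal I_*|\le\min\{n,R^2\}\le R\sqrt n$. The same two orders of multiplication compute $\mu_*$ within the stated time. □

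**Proof of Corollary 6.2.** Let $A$ be the weighted incidence matrix, so that $H=L$ and $S=2$. The algorithm of [AdW20] gives a $\frac1{100}$-spectral sparsifier with $\tilde O(d)$ edges in time $\tilde O(\sqrt{nd})$. Boost its success probability as in Proposition 2.2. Disconnected outputs are discarded, and the others are compared by the power method with a Laplacian solver, in time $\tilde O(d)$.

Apply [KS16, Theorem 3.1] to the chosen sparsifier. In expected time $\tilde O(d)$, and with failure probability $O(\delta)$, it returns a $(1\pm\frac1{10})$-approximation $\mathcal L\mathcal D\mathcal L^T$. Here $\mathcal D$ is diagonal and $\mathcal L$ is unit triangular up to a permutation, with $\tilde O(d)$ nonzero entries in expectation.

Let $C$ be $\mathcal L\mathcal D^{1/2}$ without its zero column. Then $W=C(C^TC)^{-1}$ is a preconditioner. Each of $W$ and $W^T$ is applied by a diagonal scaling, a triangular solve and the subtraction of a mean. This is a fixed sequence of $\tilde O(d)$ operations. For $k=1$, the data structure for $\hat\tau$ and the factored evaluation in the previous proof use $\tilde O(1)$ applications of $W$, $W^T$ and $C$, and no other dense linear algebra. Rescaling $\delta$ by a constant finishes the proof. □

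**Proof of Lemma 7.1.** Let $\pi$ be the law of the input. Fix the classical randomness of the algorithm by averaging, defer its measurements, and let $\psi_x$ be its state on input $x$.

Choose $j$ uniformly, and draw $x$ from $\pi$ conditioned on $\zeta_j=0$. Choose a uniform zero position $i$ in block $j$, and let $y$ be $x$ with bit $i$ flipped. Then $y$ has the law $\pi$ conditioned on $\zeta_j=1$.

By assumption, the probability of guessing $\zeta_j=1$ is on average at least $0.2$ higher on $y$ than on $x$. So the trace distance $\Delta$ between the final states has mean at least $0.2$. At the end of the algorithm,
$$\mathbb E|\langle\psi_x|\psi_y\rangle|\le1-\tfrac12\mathbb E\Delta^2\le0.98,$$
whereas initially this quantity is $1$.

Let $P_i$ project onto query index $i$. A query changes $\langle\psi_x|\psi_y\rangle$ by at most $2\|P_i\psi_x\|\,\|P_i\psi_y\|$. A given pair $(x,i)$ has probability at most $2\pi(x)/(N(m-\nu))$, and a given pair $(y,i)$ has probability at most $2\pi(y)/(N(\nu+1))$. Since $\sum_i\|P_i\psi\|^2\le1$,
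$$\mathbb E\|P_i\psi_x\|^2\le\frac2{N(m-\nu)},\qquad\mathbb E\|P_i\psi_y\|^2\le\frac2{N(\nu+1)} .$$
By Cauchy–Schwarz, one query decreases $\mathbb E|\langle\psi_x|\psi_y\rangle|$ by at most $4/(N\sqrt{(m-\nu)(\nu+1)})$. The total decrease is at least $0.02$, which gives the bound. □

**Proof of Theorem 1.1.** Only the lower bound remains. Use Lemma 7.1 with
$$N=d,\qquad m=\lfloor n/d\rfloor,\qquad\nu=\min\{\lfloor\sqrt k/10\rfloor,\lfloor m/2\rfloor\}.$$
For a position $i$ in block $j$ let $a_i=x_ie_j$, and pad $A$ with zero rows. A row query costs $O(1)$ queries to $x$, and $H=\operatorname{diag}(\nu+\zeta_j)$.

Consider the $j$-th coordinates of $k$ exact samples of either $\mathcal N(0,H)$ or $\mathcal N(0,H^+)$. If $\nu=0$, they almost surely vanish exactly when $\zeta_j=0$. If $\nu\ge1$, compare their two possible laws by Proposition B.1. In both cases $|\theta|=1/(2\nu+1)\ge10/(3\sqrt k)$, so the laws are at distance at least $1-e^{-25/9}>0.93$. The likelihood ratio test then recovers $\zeta_j$ with probability above $0.96$.

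With a sampler of error at most $1/3$, each test is still correct with probability above $0.6$. We have $m-\nu\ge m/2$, $\nu+1\ge\min\{\sqrt k/10,m/2\}$ and $dm\ge n/2$. Lemma 7.1 gives $\Omega(\min\{n,\sqrt{nd}\,k^{1/4}\})$ queries. □

**Proof of Theorem 1.2.** *Upper bound.* Compute a preconditioner and let $\eta=10^{-6}/(d\sqrt k)$. Run GaussianSum with $v_i=u_iu_i^T/\eta$, $w_i=\|u_i\|^2/\eta$, $R^2=2d/\eta$ and error $0.01$. This takes $\tilde O(d\sqrt n\,k^{1/4})$ queries. Let $\hat K$ be the symmetric part of $\eta$ times the output. With probability at least $0.98$,
$$\|\hat K-K\|_F\le10\eta d=10^{-5}/\sqrt k .$$
By Proposition B.1, $\hat H=C\hat KC^T$ is a valid answer. Alternatively, one can read all $n$ rows.

*Lower bound.* Let $q=\min\{d,\lfloor\sqrt n\rfloor\}\ge2$. Use Lemma 7.1 with
$$N=\binom q2,\qquad m=\lfloor n/N\rfloor,\qquad\nu=\min\{\lfloor\sqrt k\rfloor-1,\lfloor m/2\rfloor\}.$$
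Index the blocks by pairs $j<l\le q$, and let $a_i=x_i(e_j+e_l)$ in block $(j,l)$. Then $H_{jl}=\nu+\zeta_{jl}$. Bounding the norm by the largest row sum gives $\|H\|\le2q\sqrt k$.

Let $\hat H$ be a valid answer. By Proposition B.1 it has the same range as $H$, and
$$\sum_j\theta_j^2\le\frac4k\ln\frac1{1-10^{-4}}.$$
Since $\lambda_j-1=2\theta_j/(1-\theta_j)$, this gives $\big(\sum_j(\lambda_j-1)^2\big)^{1/2}\le1/(20\sqrt k)$. Hence $\|\hat H-H\|_F\le\|H\|/(20\sqrt k)\le q/10$.

Guess $\zeta_{jl}$ by rounding $\hat H_{jl}-\nu$. Each wrong guess contributes at least $\frac12$ to $\|\hat H-H\|_F^2$, so at most $q^2/50\le0.08N$ guesses are wrong. The expected fraction of correct guesses is at least $\frac23\cdot0.92>0.6$. Lemma 7.1 gives $\Omega(\min\{n,q\sqrt n\,k^{1/4}\})$ queries, which is the claimed bound for either value of $q$. □

**Proof of Theorem 8.1.** We first analyze (4) with exactly Gaussian errors. Write $y_t=x^*+Wz_t$ and $U=AW$, so that $s_i(y_t)=s_i(x^*)(1-u_i^Tz_t)$. Since $\nabla\Phi(x^*)=0$,
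$$W^T\nabla\Phi(x^*+Wz)=Kz+\rho(z),\qquad\rho(z)=\sum_iu_i\frac{(u_i^Tz)^2}{1-u_i^Tz}.$$
As $\|U\|^2\le\frac54$, we have $\|\rho(z)\|\le3\|Uz\|_4^2$ whenever $\|Uz\|_\infty\le\frac12$.

*The remainder is small.* Let $E=I-K$, so that $\|E\|\le\frac14$. Split $z_t=\bar z_t+e_t$, where
$$\bar z_0=0,\qquad\bar z_{t+1}=E\bar z_t-\sigma g_t,\qquad e_{t+1}=Ee_t-\rho(z_t).$$
The assumption on $y_0$ gives $\|e_0\|\le1/80$. By Lemma 4.1 there is a $\kappa\ge1$ of order $\sqrt{\log(n/\varepsilon)}$ such that, with probability $1-\varepsilon$,
$$|u_i^T\bar z_t|\le\kappa\sigma\|u_i\|\quad\text{for all } i \text{ and all } t\le2T+1 .$$
On this event $\|U\bar z_t\|_4^2\le\eta:=\frac54\kappa^2\sigma^2\sqrt d$ and $\|\bar z_t\|\le2\kappa\varepsilon$. We may assume $\eta\le10^{-3}$, because otherwise $\kappa\varepsilon=\Omega(1)$ and the claim is trivial.

Suppose that $\|e_t\|\le1/80$. Then
$$\|Uz_t\|_\infty^2\le\|Uz_t\|_4^2\le2\eta+\tfrac52\|e_t\|^2<\tfrac14,$$
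and therefore
$$\|\rho(z_t)\|\le6\eta+\tfrac1{10}\|e_t\|,\qquad\|e_{t+1}\|\le\tfrac12\|e_t\|+6\eta\le\tfrac1{80}.$$
By induction all iterates are feasible and $\|e_t\|\le2^{-t}+12\eta$. Since $2^{-T}\le\eta$, we get $\|\rho(z_t)\|\le8\eta$ for $T\le t\le2T$.

*Comparison with the linear process.* Let $z'_t$ follow the same recursion until time $T$, and drop the term $\rho$ afterwards. When $\|\rho(z_t)\|\le8\eta$, the two transition laws are within $8\eta/\sigma=10\kappa^2\varepsilon$. By Proposition B.2 the two trajectories are within $O(T\kappa^2\varepsilon)$.

Given $z'_T$, the vector $(z'_{2T}+z'_{2T+1})/2$ is Gaussian with mean $\frac12(I+E)E^Tz'_T$, where $E^T$ denotes the $T$-th power. With probability $1-\varepsilon$ this mean has norm at most $4^{-T}(1+2\kappa\varepsilon)=O(\kappa\varepsilon\sigma)$. By Lemma 4.1 the covariance is $\frac{\sigma^2}2K^{-1}$, up to a relative error $4^{-T}\le\varepsilon/\sqrt d$. By the bounds of Section B, the law of this vector is within $O(\kappa\varepsilon)$ of $\mathcal N(0,\frac{\sigma^2}2K^{-1})$. Applying $z\mapsto x^*+Wz$ and using (1) gives the stated law.

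*Implementation.* At step $t$, run GaussianSum with error $\varepsilon$ and
$$v_i=\frac{W^T\alpha_i}{\sigma s_i(y_t)},\qquad w_i=\|v_i\|,\qquad R^2=\frac{5d^2}{\varepsilon^2}.$$
Multiply its output by $\sigma$ and add $W^Tc/\mu$. If an iterate is infeasible, stop and return $y_0$. Whenever $\|Uz_t\|_\infty\le\frac12$, we have $\sum_iw_i^2\le4\sum_i\|u_i\|^2/\sigma^2\le R^2$. Theorem 3.1 then reproduces one step of (4) within distance $\varepsilon$, using $\tilde O(d\sqrt n/\varepsilon)$ queries. By Proposition B.2 these errors add $O(T\varepsilon)$. Computing $W$ with failure probability $\varepsilon$ adds another $\varepsilon$. □
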